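# ON THE NUMBER OF SCALES A GRAPH NETWORK CAN RESOLVE

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Graph networks that propagate features with resolvents or heat kernels give similar embeddings to a graph and its coarse-grained version, provided the collapsed clusters are tightly connected (Anonymous, *On Multi-Scale Graph Representation Learning*; Koke et al., 2026). This compares two resolutions. An object usually has a whole hierarchy of them, and its clusters need not be tight. We therefore ask: **along an arbitrary hierarchy of coarse-grainings, how many times can the embedding change by $\varepsilon$?**

The number turns out to be bounded independently of the graph and the hierarchy. It also separates two architectures that the existing guarantees treat alike. In the worst case it is $\varepsilon^{-2+o(1)}$ for resolvent networks and $\varepsilon^{-4+o(1)}$ for exponential networks. For a general filter, the exponent is $2\pi/\alpha$, where $\alpha$ is the half-angle of its sector of bounded holomorphy.

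The closest earlier results concern monotone sequences of operators. The Kato–Simon theorem (Simon, 1978) gives convergence of resolvents and semigroups along increasing forms, and Vogt & Voigt (2018) extend it by holomorphy. We count fluctuations, as Avigad & Rute (2012) do for ergodic averages. Variation inequalities are known in time for a fixed generator (Le Merdy & Xu, 2011), and for monotone sequences of positivity-preserving contractions (Langowski et al., 2026). Along a hierarchy a single resolvent is monotone, and its exponent 2 follows from the standard energy-increment argument. Heat kernels and higher resolvent powers are not monotone (Löwner, 1934), and deep networks are not linear. To our knowledge, the bounds for these cases and their converses are new.

## 2 STANDARD GNNS CAN CHANGE AT EVERY SCALE

Graphs are finite, with symmetric edge weights $W_{uv}\ge0$ and positive node weights normalized by $\sum_v\mu_v=1$. The Laplacian is $(Lx)_v=\mu_v^{-1}\sum_uW_{uv}(x_v-x_u)$. Features carry the norm $\|X\|^2=\sum_v\mu_v|X_v|^2$.

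**Definition 2.1.** *A **hierarchy** is a sequence $G_0,\dots,G_N$ in which the nodes of $G_i$ are the blocks of a partition of the nodes of $G_{i-1}$, with*
$$\mu_R=\sum_{r\in R}\mu_r,\qquad W_{RP}\ge\sum_{r\in R,\,p\in P}W_{rp}\quad(R\ne P).$$
*It is **pure** if equality always holds.*

A step may thus merge nodes, strengthen edges, or do nothing. Pure steps are the coarse-grainings of Anonymous (Definition A.1), with arbitrary clusters. Subsequences of hierarchies are hierarchies.

Let $J_i^\downarrow$ average features from $G_0$ to $G_i$, and let $J_i^\uparrow$ copy them back. A network $\Phi$ has $K$ layers
$$X\mapsto\rho\Big(\sum_k\psi_k(L)X\Theta_k^\ell+\mathbb 1b^\ell\Big),$$
with an entrywise 1-Lipschitz activation $\rho$. Its node-level embeddings are $Y_i=J_i^\uparrow\Phi(L_i,J_i^\downarrow X)$. Its graph-level embeddings are $F_i=\Omega(Y_i)$, where $\Omega(Y)_j=\sum_v\mu_v|Y_{vj}|$ is the readout of Anonymous (Definition C.4).

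**Definition 2.2.** *The **drift** and the **number of resolved scales** are*
$$D(N)=\sup\frac1N\sum_{i=1}^N\|Y_i-Y_{i-1}\|,\qquad S(\varepsilon)=\sup\#\{i:\|Y_i-Y_{i-1}\|\ge\varepsilon\}.$$
*The suprema run over $\|X\|\le1$ and all hierarchies, of length $N$ in the first case. At graph level, $F_i$ replaces $Y_i$.*

By a greedy choice, every hierarchy splits into at most $S(\varepsilon)+1$ intervals, on each of which the embedding stays within $\varepsilon$ of its first value.

For GCN (Kipf & Welling, 2017), $S(\varepsilon)$ is infinite for small $\varepsilon$. On a three-node path with edge weights $w_1,w_2$, the renormalized adjacency matrix sends $(1,0,0)$ to
$$\Big(\frac1{1+w_1},\ \frac{w_1}{\sqrt{(1+w_1)(1+w_1+w_2)}},\ 0\Big).$$
If the weights take turns overtaking each other by large factors, this vector oscillates indefinitely between approximately $(0,1,0)$ and $0$.

Existing continuity bounds do not exclude such behaviour for Laplacian propagation. They involve $\|e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow\|$, which equals 1 at every step when isolated nodes are merged one at a time.

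## 3 THE SECTOR OF A FILTER DETERMINES ITS DRIFT

A **filter** is a nonzero continuous $\psi:[0,\infty)\to\mathbb R$ such that, for some $c>0$, $\psi(\lambda)-\psi(0)=O(\lambda^c)$ at zero and $\psi(\lambda)=O(\lambda^{-c})$ at infinity. Write $D_\psi$ for the drift of $Y_i=J_i^\uparrow\psi(L_i)J_i^\downarrow x$.

Let $\alpha(\psi)$ be the supremum of all $\beta\in(0,\pi)$ for which $\psi$ has a bounded holomorphic extension to $\{|\arg z|<\beta\}$. If there is no such $\beta$, set $\alpha(\psi)=0$.

**Theorem 3.1.** *For $N\ge2$ and each fixed integer $k\ge1$,*
$$D_{(1+\lambda)^{-k}}(N)\asymp\frac{(\log N)^{k-1}}{N^{1/2}},\qquad D_{e^{-\lambda}}(N)\asymp\frac1{N^{1/4}\sqrt{\log N}}.\tag{1}$$
*For every filter,*
$$\liminf_{N\to\infty}\frac{-\log D_\psi(N)}{\log N}=\frac{\alpha(\psi)}{2\pi}.\tag{2}$$
*Restricting to pure hierarchies does not change $D_\psi$.*

Löwner showed that operator monotonicity forces a holomorphic extension. By (2), any polynomial decay of the drift already forces one, and the rate determines the angle. In particular, no compactly supported filter has polynomially decaying drift, however smooth it is.

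Among global Laplacian propagation matrices $\int e^{-tL}d\nu(t)$ with $\nu$ a finite measure on $(0,\infty)$, the heat kernel is the worst case. Indeed, rescaling edge weights and the triangle inequality bound their drift by $\|\nu\|D_{e^{-\lambda}}$.

The proof also makes the Kato–Simon theorem quantitative.

**Corollary 3.2.** *There is an absolute constant $C$ such that, for self-adjoint operators $0\le H_0\le H_1\le\cdots$ on a Hilbert space, ordered as forms,*
$$\sum_{i\ge1}\|e^{-H_i}x-e^{-H_{i-1}}x\|^4\le C\|x\|^4.$$
*No smaller exponent works, even for finite graph Laplacians.*

## 4 DEPTH COSTS LOGARITHMS, WHILE RELU DOUBLES THE EXPONENT

A **resolvent network** uses filters $(z+\lambda)^{-k}$ with $z>0$ and $1\le k\le k_0$. An **exponential network** uses filters $e^{-t_k\lambda}$ with $t_k>0$. Constants may depend on the network, but never on the graphs.

**Table 1:** The exponent $p$ in $S(\varepsilon)=\varepsilon^{-p+o(1)}$.

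| Embedding | Resolvent | Exponential |
|---|---|---|
| Node level, ReLU | 2 | 4 |
| Graph level, ReLU | 2 | 4 |
| Graph level, softplus $\log(1+e^t)$ | 1 | 2 |

**Theorem 4.1.** *(a) For every 1-Lipschitz activation, at node and graph level,*
$$D(N)\lesssim\begin{cases}N^{-1/2}(\log N)^{k_0K-1}&\text{for resolvent networks,}\\ N^{-1/4}(\log N)^{K/2-1}&\text{for exponential networks.}\end{cases}$$
*(b) In each case of Table 1, every network satisfies $D(N)\le N^{-1/p+o(1)}$ and $S(\varepsilon)\le\varepsilon^{-p+o(1)}$.*

*(c) Both bounds in (b) are attained on pure hierarchies by the one-layer, one-channel network $\rho(\psi(L)x)$, with $\psi=(1+\lambda)^{-1}$ or $\psi=e^{-\lambda}$.*

Pooling therefore halves the exponent when the activation is softplus. With ReLU, a single pooled number has the same exponent as the entire node embedding.

These are worst-case statements, and the lower bounds use large constructed graphs. We do not determine the exact logarithmic factors at graph level or for deep exponential networks.

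## MEANINGFULNESS STATEMENT

Biological objects are described at many nested resolutions, often without a clear separation between them. A fixed resolvent or exponential network divides any such hierarchy into a bounded number of ranges with nearly constant representation. The filter and the activation determine how that number grows with the required accuracy.

## REFERENCES

Anonymous. On multi-scale graph representation learning. Manuscript under review.

J. Avigad and J. Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. arXiv:1203.4124, 2012.

J. de Boer and L. Lamprou. Holographic order from modular chaos. arXiv:1912.02810, 2019.

M. Hadac, S. Herr, and H. Koch. Well-posedness and scattering for the KP-II equation in a critical space. *Ann. Inst. H. Poincaré C*, 26, 2009.

T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

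C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, and D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315, 2026.

W. Koppelman and J. Pincus. Spectral representations for finite Hilbert transformations. *Math. Z.*, 71, 1959.

B. Langowski, M. Mirek, J. Wright, and B. Wróbel. Duality in harmonic analysis and beyond. arXiv:2610.29803, 2026.

C. Le Merdy and Q. Xu. Strong q-variation inequalities for analytic semigroups. arXiv:1103.2874, 2011.

K. Löwner. Über monotone Matrixfunktionen. *Math. Z.*, 38, 1934.

B. Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *J. Funct. Anal.*, 28, 1978.

H. Vogt and J. Voigt. Increasing sequences of sectorial forms. arXiv:1812.03774, 2018.

H.-W. Wiesbrock. Half-sided modular inclusions of von-Neumann-algebras. *Comm. Math. Phys.*, 157, 1993.

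## A HIERARCHIES AND OPERATOR CHAINS

In this appendix we show that hierarchies are as general as monotone sequences of operators.

An **operator chain** consists of self-adjoint operators $1\ge A_0\ge\dots\ge A_N\ge0$ on a Hilbert space. Complex spaces may be regarded as real ones. Set $\psi[A]=f(A)$, where $f(a)=\psi(1/a-1)$ and $f(0)=0$. By polynomial approximation, continuous functions preserve strong convergence of uniformly bounded self-adjoint operators.

**Lemma A.1.** *For a hierarchy, $A_i=J_i^\uparrow(1+L_i)^{-1}J_i^\downarrow$ is an operator chain, and $\psi[A_i]=J_i^\uparrow\psi(L_i)J_i^\downarrow$.*

*Proof.* The map $J_i^\uparrow$ is an isometry with adjoint $J_i^\downarrow$. This gives the identity and $0\le A_i\le1$. Moreover,
$$\langle x,A_ix\rangle=\max_u\big\{2\langle x,J_i^\uparrow u\rangle-\|u\|^2-\langle u,L_iu\rangle\big\}.$$
Copying $u$ to $G_{i-1}$ preserves the first two terms and does not increase the energy. Hence $A_i\le A_{i-1}$. □

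**Lemma A.2.** *On a countably generated probability space, let $\mathcal L_i=\sum_jc_{ij}(1-S_j)$ for $0\le i\le N$. Here the sum is finite, $S_j$ is composition with a measure-preserving involution $s_j$, and $c_{ij}\ge0$ is nondecreasing in $i$. For $x\in L^2$, there is a sequence of pure hierarchies with features $X$ such that $\|X\|\le\|x\|$ and the filtered signals $Y_i=\psi[A_i]X$ satisfy*
$$\|Y_i-Y_{i-1}\|\to\|\psi(\mathcal L_i)x-\psi(\mathcal L_{i-1})x\|,\qquad\sum_v\mu_v\rho(Y_i)_v\to\mathbb E\,\rho(\psi(\mathcal L_i)x).$$

*Proof.* Let $E$ be conditional expectation onto a finite partition. On cellwise constant functions, $E\mathcal L_iE$ is the graph Laplacian with
$$\mu_C=\mathbb P(C),\qquad W^i_{CC'}=\sum_jc_{ij}\,\mathbb P(C\cap s_jC').$$
These weights are symmetric and nondecreasing in $i$. Take $X=Ex$ and refine the partition so that $E\to1$ strongly. This proves the claim with hierarchies that only strengthen edges.

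To make such a hierarchy pure, start with $N+1$ disjoint copies of its node set, all carrying $X$. Copy $0$ has node weights $(1-N\eta)\mu$ and edge weights $W^0$. Copy $i\ge1$ has node weights $\eta\mu$ and edge weights $W^i-W^{i-1}$. Step $i$ merges copy $i$ into copy $0$, node by node. The merged component then has Laplacian $(1-(N-i)\eta)^{-1}L_i$. Outside copy $0$, each lifted signal has norm $O(\sqrt\eta)$. Let $\eta\to0$. □

Given real symmetric matrices $0\le B_0\le\dots\le B_N$, diagonalize $B_0$ and the increments. This writes $B_i=\sum_j2c_{ij}v_jv_j^\top$, with unit vectors $v_j$ and coefficients as above. On standard Gaussian space, let $s_j$ be reflection in $v_j^\perp$. The linear functions $\ell_a=\langle a,\cdot\rangle$ satisfy $(1-S_j)\ell_a=2\langle a,v_j\rangle\ell_{v_j}$. Therefore
$$\mathcal L_i\ell_a=\ell_{B_ia},\qquad\|\ell_a\|=|a|.\tag{3}$$

**Proposition A.3.** *$D_\psi(N)$ is the supremum of $\frac1N\sum_i\|(\psi[A_i]-\psi[A_{i-1}])x\|$ over all operator chains and $\|x\|\le1$. The same supremum results from matrix chains $A_i=(1+B_i)^{-1}$, and from pure hierarchies.*

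*Proof.* Hierarchies give operator chains by Lemma A.1. An operator chain is a strong limit of chains $\Pi(\eta+(1-\eta)A_i)\Pi$, with $\Pi$ a finite-rank projection and $\eta>0$. On the range of $\Pi$, these are matrix chains. Matrix chains are approximated by pure hierarchies through (3) and Lemma A.2. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 Approximation by resolvents

Put $r_t(\lambda)=t/(t+\lambda)$. We use the K-functional of real interpolation,
$$\mathcal K_\psi(\tau)=\inf_\nu\Big\{2\Big\|\psi-\int r_t\,d\nu(t)\Big\|_\infty+\tau\|\nu\|\Big\},$$
where $\nu$ is a finite signed measure on $(0,\infty)$ and $\|\nu\|$ is its total variation. It is unchanged by rescaling $\lambda$, and $\mathcal K_\psi(c\tau)\le c\,\mathcal K_\psi(\tau)$ for $c\ge1$.

**Lemma B.1.** *Let $T_i=\psi[A_i]$ for an operator chain. If sequences $(y_i)$ and $(z_i)$ in the unit ball take at most $n$ and $n'$ distinct values, then*
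$$\frac1N\sum_i|\langle z_i,(T_i-T_{i-1})y_i\rangle|\le\mathcal K_\psi\big(\sqrt{nn'}/N\big).\tag{4}$$
*In particular, taking $n'=N$,*
$$\frac1N\sum_i\|(T_i-T_{i-1})y_i\|\le\mathcal K_\psi\big(\sqrt{n/N}\big).\tag{5}$$

*Proof.* For invertible $A$, we have $r_t[A]=t(t-1+A^{-1})^{-1}$. Since inversion reverses order, this is monotone in $A$. By continuity, the same holds without invertibility.

Thus $E_i=r_t[A_{i-1}]-r_t[A_i]\ge0$ and $\sum_iE_i\le1$. Grouping indices by the value of $y_i$ gives $\sum_i\langle y_i,E_iy_i\rangle\le n$, and likewise for $z_i$. Cauchy–Schwarz yields $\sum_i|\langle z_i,E_iy_i\rangle|\le\sqrt{nn'}$. Integrate against $|\nu|$ and bound the remainder of $\psi$ in the uniform norm. □

Write $\tilde g(\xi)=\int g(s)e^{\mathrm i\xi s}ds$. For a filter set $h(s)=\psi(e^s)$ and, when $h'$ is integrable, $\Psi=-\widetilde{h'}$. Euler's integrals and $|\Gamma(1+\mathrm i\xi)|^2=\pi\xi/\sinh\pi\xi$ give the following.

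**Table 2:** Transforms of three filters.

| $\psi$ | $\Psi(\xi)$ | Order of $\lvert\Psi(\xi)\rvert/\xi$ as $\xi\to\infty$ |
|---|---|---|
| $(1+\lambda)^{-k}$ | $\Gamma(1+\mathrm i\xi)\Gamma(k-\mathrm i\xi)/\Gamma(k)$ | $\xi^{k-1}e^{-\pi\xi}$ |
| $e^{-\lambda}$ | $\Gamma(1+\mathrm i\xi)$ | $\xi^{-1/2}e^{-\pi\xi/2}$ |
| $\varphi(\lambda)=\int_0^1e^{-t\lambda}dt$ | $\Gamma(1+\mathrm i\xi)/(1-\mathrm i\xi)$ | $\xi^{-3/2}e^{-\pi\xi/2}$ |

In each row, $\arg\Psi$ has bounded second derivative, because $(\log\Gamma)''(z)=\sum_{l\ge0}(z+l)^{-2}$.

**Lemma B.2.** *For $0<\tau\le1$ and $0<\beta<\alpha(\psi)$,*
$$\mathcal K_{r_t}(\tau)\le\tau,\qquad\mathcal K_{e^{-\lambda}}(\tau)\lesssim\sqrt{\frac{\tau}{\log(2/\tau)}},\qquad\mathcal K_\psi(\tau)\lesssim\tau^{\beta/\pi}.$$

*Proof.* For the first bound, take $\nu=\delta_t$.

*Decay of $\Psi$.* Let $h_0(s)=(1+e^s)^{-1}$ and fix $\beta<\beta_1<\beta_2<\alpha(\psi)$. The function $g=h-\psi(0)h_0$ is bounded and holomorphic on $|\operatorname{Im}z|\le\beta_2$, and decays exponentially on $\mathbb R$. The three-lines theorem, applied to $g(z)e^{-(z-s)^2}$ for each real $s$, gives uniform exponential decay on $|\operatorname{Im}z|\le\beta_1$. By Cauchy's estimate, $g'$ decays exponentially on $|\operatorname{Im}z|\le\beta$, and hence so does $h'$. Shifting contours gives
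$$|\Psi(\xi)|+|\Psi'(\xi)|\lesssim e^{-\beta|\xi|}.\tag{6}$$

*The approximation.* Choose a smooth even $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\xi-j)=1$. Define Schwartz functions by
$$\tilde m_j(\xi)=\chi(\xi-j)\Psi(\xi)\frac{\sinh\pi\xi}{\pi\xi},\qquad m=\sum_{|j|\le n}m_j,\qquad n=\Big\lceil\frac{\log(2/\tau)}\pi\Big\rceil.$$
Then $m$ is real, and $(m*h_0)(s)=\int r_{e^v}(e^s)m(v)\,dv$ is a mixture of resolvents.

Since $-\widetilde{h_0'}=\pi\xi/\sinh\pi\xi$, the transform of $(h-m*h_0)'$ vanishes on $[-n,n]$ and has modulus at most $|\Psi|$. Also $h-m*h_0$ vanishes at $+\infty$. Fourier inversion gives
$$\mathcal K_\psi(\tau)\lesssim\int_{|\xi|\ge n}\frac{|\Psi(\xi)|}{|\xi|}\,d\xi+\tau\sum_{|j|\le n}\|m_j\|_1.$$
For any real $b$, Cauchy–Schwarz and Plancherel give $\|m_j\|_1\lesssim\|e^{-\mathrm ib\xi}\tilde m_j\|_{H^1}$.

In general, take $b=0$. By (6), $\mathcal K_\psi(\tau)\lesssim e^{-\beta n}+\tau e^{(\pi-\beta)n}\lesssim\tau^{\beta/\pi}$.

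For $e^{-\lambda}$, take $b=(\arg\Psi)'(j)$. On $[j-1,j+1]$, the remaining phase has bounded derivative. So does the logarithm of the modulus $(\sinh\pi\xi/\pi\xi)^{1/2}$. Hence $\|m_j\|_1\lesssim(1+|j|)^{-1/2}e^{\pi|j|/2}$, and
$$\mathcal K_{e^{-\lambda}}(\tau)\lesssim n^{-1/2}\big(e^{-\pi n/2}+\tau e^{\pi n/2}\big).$$
This is the claimed bound. □

### B.2 Composing layers

Let $0<\gamma\le\frac12$ and $a>0$. A path $(Y_i)$ has **type $(\gamma,a)$** if it is bounded and every subsequence with $n$ steps has mean step length $O(n^{-\gamma}(\log2n)^{a-1})$. Constants are understood to be uniform over chains and inputs. Sums and Lipschitz maps preserve type.

The endpoints of the $n$ largest steps form a subsequence with between $n$ and $2n$ steps. Thus the $n$-th largest step $d_n$ satisfies
$$d_n\lesssim n^{-\gamma}(\log2n)^{a-1}.\tag{7}$$

We use the stopping-time decomposition familiar from $U^p$ and $V^p$ spaces (Hadac et al., 2009).

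**Lemma B.3.** *Let $q=\lceil\log_2(N+1)\rceil$. A path $Y_0,\dots,Y_N$ of type $(\gamma,a)$ is a sum $\sum_{j=0}^qV^j$, where $V^j$ is constant on each of at most $2^{j+1}$ intervals and*
$$\max_i\|V_i^j\|\lesssim\delta_j:=2^{-\gamma j}(j+1)^{a-1}.$$

*Proof.* For $j<q$, let $Y^{(j)}$ start at $Y_0$. It holds its value until the path is more than $C\delta_j$ away, and then resets to the current value of the path. For large fixed $C$, the type bound excludes $2^j$ resets. Set $Y^{(q)}=Y$, $Y^{(-1)}=0$ and $V^j=Y^{(j)}-Y^{(j-1)}$. □

**Lemma B.4.** *Suppose $\mathcal K_\psi(\tau)\lesssim\tau^{2\gamma}(\log(2/\tau))^{b-1}$ on $(0,1]$, with $b>0$, and let $T_i=\psi[A_i]$. Then $(T_ix)$ has type $(\gamma,b)$ for $\|x\|\le1$. If $(Y_i)$ has type $(\gamma,a)$, then $(T_iY_i)$ has type $(\gamma,a+b)$.*

*Proof.* The hypotheses pass to subsequences, so it suffices to bound the mean step of the whole path. The first claim is (5) with $n=1$.

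For the second, apply Lemma B.3 and write
$$T_iV_i^j-T_{i-1}V_{i-1}^j=(T_i-T_{i-1})V_i^j+T_{i-1}(V_i^j-V_{i-1}^j).$$
By (5), the mean norm of this expression is at most a constant times
$$\delta_j\Big[\mathcal K_\psi\big(\sqrt{2^{j+1}/N}\big)+2^j/N\Big]\lesssim2^{-\gamma q}(j+1)^{a-1}(q-j+1)^{b-1}.$$
Since $a,b>0$, the sum over $j$ is $O(2^{-\gamma q}(q+1)^{a+b-1})$. □

*Upper bounds in Theorem 3.1.* By Lemma B.2, a resolvent has $(\gamma,b)=(\frac12,1)$ and an exponential has $(\gamma,b)=(\frac14,\frac12)$. Lemma B.4, applied $k$ times and once respectively, gives the upper bounds in (1). Moreover, $D_\psi(N)\le\mathcal K_\psi(N^{-1/2})\lesssim N^{-\beta/2\pi}$ for $0<\beta<\alpha(\psi)$. This gives "$\ge$" in (2). If $\alpha(\psi)=0$, boundedness of $D_\psi$ suffices. □

*Proof of Corollary 3.2.* Apply (7) to the chain $A_i=(1+H_i)^{-1}$ and a unit vector $x$. It gives $d_n^4\lesssim n^{-1}(\log2n)^{-2}$, which is summable.

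Suppose the inequality held for graph Laplacians with an exponent $p<4$, where we may assume $p\ge1$. By Appendix A, hierarchies that only strengthen edges approach the supremum $D_{e^{-\lambda}}$. Hölder's inequality would give $D_{e^{-\lambda}}(N)\lesssim N^{-1/p}$, contradicting the lower bound in Appendix C. □

*Proof of Theorem 4.1(a).* Put $T_{k,i}=\psi_k[A_i]$. Since $J_i^\uparrow$ commutes with $\rho$ and preserves constants, the lifted hidden features obey
$$Y_i^0=X,\qquad U_i^\ell=\sum_kT_{k,i}Y_i^{\ell-1}\Theta_k^\ell+\mathbb 1b^\ell,\qquad Y_i^\ell=\rho(U_i^\ell).$$
An operator chain acting on all channels at once is again an operator chain. By Lemma B.4 and induction, $Y^K$ has type $(\frac12,k_0K)$ or $(\frac14,K/2)$, respectively. Finally, $\Omega$ is 1-Lipschitz because $\sum_v\mu_v=1$. □

### B.3 Softplus networks

Here we prove the drift bounds for the last row of Table 1. We use only $\rho\ge0$ and $|\rho'|,|\rho''|\le1$.

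Fix $0<\gamma<\frac12$ for a resolvent network, or $0<\gamma<\frac14$ for an exponential network. Every filter used then satisfies $\mathcal K_\psi(\tau)\lesssim\tau^{2\gamma}$ for all $\tau>0$. Call a path *regular* if it has type $(\gamma,a)$ for some $a$. The paths $U^\ell$ and $Y^\ell$ are regular.

Since $\rho\ge0$, a coordinate of $F_i$ equals $\langle Z^K_i,Y_i^K\rangle$, where $Z_i^K=\mathbb 1e^\top$ for a basis vector $e$. With $\odot$ the entrywise product, define the backpropagated signals
$$P_i^\ell=\rho'(U_i^\ell)\odot Z_i^\ell,\qquad Z_i^{\ell-1}=\sum_kT_{k,i}P_i^\ell(\Theta_k^\ell)^\top.$$
Each $T_{k,i}$ is a fixed multiple of a stochastic matrix, so these signals have uniformly bounded entries. Consequently,
$$\|P_i^\ell-P_{i'}^\ell\|\lesssim\|U_i^\ell-U_{i'}^\ell\|+\|Z_i^\ell-Z_{i'}^\ell\|.$$
Downward induction and Lemma B.4 show that all $P^\ell$ and $Z^\ell$ are regular.

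Write $\Delta Y_i=Y_i-Y_{i-1}$. Taylor's theorem at $U_i^\ell$ and self-adjointness of $T_{k,i}$ give
$$\langle Z_i^\ell,\Delta Y_i^\ell\rangle=\langle Z_i^{\ell-1},\Delta Y_i^{\ell-1}\rangle+\sum_k\langle P_i^\ell,(\Delta T_{k,i})Y_{i-1}^{\ell-1}\Theta_k^\ell\rangle+O(\|\Delta U_i^\ell\|^2).$$
Since $\Delta Y_i^0=0$, it suffices to average the absolute values of the last two terms over $i$.

By (7), the quadratic term contributes at most $N^{-2\gamma+o(1)}$. In the bilinear term, decompose both regular paths by Lemma B.3. By (4), levels $j$ and $j'$ contribute at most
$$N^{o(1)}\,2^{-\gamma j}2^{-\gamma j'}\big(2^{(j+j')/2}/N\big)^{2\gamma}=N^{-2\gamma+o(1)}.$$
There are $O(\log^2N)$ pairs of levels. Letting $\gamma$ increase to $\frac12$ or $\frac14$ proves the claim. □

## C LOWER BOUNDS FOR FILTERS

On $\mathbb R^N$, let $A_i$ be $a\in(0,1]$ times the projection onto the last $N-i$ coordinates. Take $x=N^{-1/2}(1,\dots,1)$ and optimize $a$. Proposition A.3 gives
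$$D_\psi(N)\ge\|\psi\|_\infty N^{-1/2}.\tag{8}$$

The sharper bounds come from one noncommuting chain. Its choice is suggested by half-sided modular inclusions (Wiesbrock, 1993) and the growth rate $2\pi$ studied by de Boer & Lamprou (2019).

On $L^2(0,\infty)$, put $\hat x(\omega)=(2\pi)^{-1/2}\int_0^\infty x(r)e^{-\mathrm i\omega r}dr$ and define
$$\langle x,A_tx\rangle=\int_t^\infty|\hat x(\omega)|^2d\omega.$$
These are decreasing positive contractions. If $M_t$ denotes multiplication by $e^{\mathrm itr}$, then $A_t=M_tA_0M_{-t}$. Set $T=\psi[A_0]$.

**Lemma C.1.** *The block $T_N=1_{[N,2N]}\,T\,1_{(0,1]}$ satisfies*
$$D_\psi(N)\ge\frac{\|T_N\|}{10}-\frac{\|\psi\|_\infty}{4N}.$$

*Proof.* Choose a unit vector $x$ supported in $(0,1]$ with $\|T_Nx\|\ge\frac34\|T_N\|$. For $0\le t\le\frac14$, the vector $x_t=M_{-t}x$ is within $\frac14$ of $x$. Hence $\|T_Nx_t\|\ge\frac12\|T_N\|$.

Let $\delta=1/(4N)$. Then $|e^{\mathrm i\delta r}-1|$ is at most $\delta$ on $(0,1]$ and at least $\frac15$ on $[N,2N]$. Therefore
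$$\begin{aligned}\|(\psi[A_{t+\delta}]-\psi[A_t])x\|&=\|M_\delta TM_{-\delta}x_t-Tx_t\|\\&\ge\|(M_\delta-1)Tx_t\|-\delta\|T\|\ge\tfrac1{10}\|T_N\|-\delta\|\psi\|_\infty.\end{aligned}$$
Apply Proposition A.3 to $A_0,A_\delta,\dots,A_{N\delta}$. □

The following diagonalization is classical (compare Koppelman & Pincus, 1959).

**Lemma C.2.** *Under the unitary substitution $r=e^{2\pi\xi}$, $y(\xi)=\sqrt{2\pi r}\,x(r)$, we have $\widetilde{Ty}(s)=\psi(e^s)\tilde y(s)$.*

*Proof.* Let $x\in C_c^\infty(0,\infty)$ and $z=\frac12+\mathrm i\tau$. Inserting $e^{-\eta\omega}$ and letting $\eta\downarrow0$ gives
$$\int_0^\infty\hat x(\omega)\omega^{z-1}d\omega=\frac{\Gamma(z)e^{-\mathrm i\pi z/2}}{\sqrt{2\pi}}\int_0^\infty x(r)r^{-z}dr.$$
The prefactor has squared modulus $e^{\pi\tau}/(2\cosh\pi\tau)$. The last integral equals $\sqrt{2\pi}\,\tilde y(s)$ at $s=-2\pi\tau$. By the Mellin–Plancherel theorem, $A_0$ is the multiplier $(1+e^s)^{-1}$. The claim follows from the definition of $\psi[A_0]$. □

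*Lower bounds in (1).* For the filters in Table 2, Lemma C.2 shows that $T$ is a convolution in $\xi$. Away from zero, its kernel is $Q(\xi)=-\Psi(-\xi)/(2\pi\mathrm i\xi)$.

Put $\sigma=(\log N)/2\pi$ and $b=(\arg Q)'(\sigma)$. The phase has bounded second derivative. So for a small fixed $c\le(\log2)/2\pi$, it differs from its tangent at $\sigma$ by at most 1 on $[\sigma,\sigma+2c]$. Test $T_N$ between $e^{\mathrm ib\xi}1_{[-c,0]}$ and $e^{\mathrm ib\xi}1_{[\sigma,\sigma+c]}$ to obtain
$$\|T_N\|\ge c\cos(1)\min_{[\sigma,\sigma+2c]}|Q|.$$
Table 2 and Lemma C.1 give the lower bounds in (1) for large $N$, and (8) covers the remaining $N$. The same argument gives
$$D_\varphi(N)\gtrsim N^{-1/4}(\log N)^{-3/2},\tag{9}$$
which we use in Appendix D. □

*Proof of "$\le$" in (2).* By (8), the left side is at most $\frac12$. It therefore suffices to show that $D_\psi(N)\lesssim N^{-\gamma}$, with $0<\gamma<\frac12$, implies $\alpha(\psi)\ge2\pi\gamma$.

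Let $c=(\log2)/2\pi$, and let $\Pi_j$ restrict to $\xi\in[jc,(j+1)c]$. The operator $T$ is self-adjoint and commutes with translations in $\xi$. Lemma C.1 thus gives $\|\Pi_jT\Pi_0\|\lesssim2^{-\gamma|j|}$ for all $j\in\mathbb Z$.

For $s_0\in\mathbb R$, take $y=e^{-\mathrm is_0\xi}1_{[0,c]}$. Summing over $j$ shows that $\int|Ty|e^{\beta|\xi|}d\xi$ is bounded uniformly in $s_0$ for every $\beta<2\pi\gamma$. Hence
$$\widetilde{Ty}(s)=\psi(e^s)\,\frac{e^{\mathrm ic(s-s_0)}-1}{\mathrm i(s-s_0)}$$
extends holomorphically to $|\operatorname{Im}s|<\beta$, with a bound independent of $s_0$.

On the part of this strip where $|\operatorname{Re}s-s_0|<1$, the fraction is bounded away from zero. Dividing by it gives uniformly bounded local extensions of $\psi(e^s)$. They agree on overlaps by the identity theorem. Thus $\alpha(\psi)\ge\beta$, which completes the proof of Theorem 3.1. □

## D LOWER BOUNDS FOR GRAPH-LEVEL EMBEDDINGS

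Pooling can hide the movement of node embeddings. To expose it, we advance two copies of a chain in turn and attach a third copy that detects their imbalance, as in a Wheatstone bridge.

### D.1 The bridge

Let $\psi$ be $(1+\lambda)^{-1}$ or $e^{-\lambda}$, and let $\gamma$ be $\frac12$ or $\frac14$ accordingly. For matrices $0\le B_0\le\dots\le B_N$ and $\kappa\in[0,1]$, define
$$\mathbf B_{ij}=\operatorname{diag}(B_i,B_j,0)+\kappa\Lambda\otimes I,\qquad\Lambda=\begin{pmatrix}1&0&-1\\0&1&-1\\-1&-1&2\end{pmatrix}.$$
For a unit vector $a$, let $u_{ij}$ be the third block of $\psi(\mathbf B_{ij})(a,-a,0)$. Swapping the first two blocks shows that $u_{ii}=0$.

**Lemma D.1.** *One can choose $(B_i)$, $a$ and $\kappa$ so that $\frac1N\sum_i|u_{i,i-1}|\ge N^{-\gamma-o(1)}$.*

*Proof.* For the resolvent, take $\kappa=1$ and write $R_i=(2+B_i)^{-1}$. Eliminating the first two blocks gives
$$(3-R_i-R_j)u_{ij}=(R_i-R_j)a.$$
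Thus $|u_{ij}|\ge\frac13|(R_i-R_j)a|$. Apply (8) and Proposition A.3 to the filter $(2+\lambda)^{-1}$.

For the exponential, $u_{ij}(\kappa)$ is entire in $\kappa$. Since $B_i\ge0$ and $\|\Lambda\|=3$, it is bounded by $\sqrt2e^{3|\kappa|}$. Duhamel's formula gives
$$u_{ij}'(0)=(\varphi(B_i)-\varphi(B_j))a.$$
By (9) and Proposition A.3, we can choose $(B_i)$, $a$ and unit vectors $e_i$ such that
$$g(\kappa)=\frac1N\sum_ie_i^\top u_{i,i-1}(\kappa)\quad\text{satisfies}\quad g'(0)\gtrsim N^{-1/4}(\log N)^{-3/2}.$$
Let $P$ be the Taylor polynomial of $g$ of degree $n=\lceil\log N\rceil$. Cauchy's estimates on $|\kappa|=e$ give $|g-P|\lesssim1/N$ on $[0,1]$. Markov's polynomial inequality states that $|P'(0)|\le2n^2\max_{[0,1]}|P|$. Hence, for large $N$, some $\kappa\in[0,1]$ has $|g(\kappa)|\gtrsim N^{-1/4}(\log N)^{-7/2}$. □

*Drift bounds in Theorem 4.1(c).* Take three copies of Gaussian space, each of mass $\frac13$. With $\mathcal L_i$ from (3), put
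$$\mathbf L_{ij}=\operatorname{diag}(\mathcal L_i,\mathcal L_j,0)+\kappa\Lambda\otimes I.$$
Run through the pairs $(0,0),(1,0),(1,1),(2,1),\dots,(N,N)$. This sequence has the form required by Lemma A.2. Its involutions are reflections within one copy and swaps of two copies.

Let $M=2\log N$. Use the feature
$$x=(\ell_a,-\ell_a,0)-M\,\psi(\kappa\Lambda)^{-1}(1,1,0),$$
whose second term is constant on each copy. Then $\|x\|\lesssim\log N$. On functions that are linear on each copy, $\mathbf L_{ij}$ acts as $\mathbf B_{ij}$. On functions that are constant on each copy, it acts as $\kappa\Lambda$. Thus
$$\psi(\mathbf L_{ij})x=(\ell_v-M,\ \ell_{v'}-M,\ \ell_{u_{ij}}),\qquad|v|,|v'|,|u_{ij}|\le\sqrt2.$$

Both activations satisfy $0\le\rho(t)\le e^t$, so the first two copies contribute $O(N^{-2})$ to the readout. For a standard Gaussian $\zeta$, set $w(s)=\mathbb E\rho(s\zeta)-\rho(0)$. The readout at $(i,j)$ is then
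$$\tfrac13\rho(0)+\tfrac13w(|u_{ij}|)+O(N^{-2}).$$
For ReLU, $w(s)=s/\sqrt{2\pi}$. For softplus, $w(s)=\mathbb E\log\cosh(s\zeta/2)\gtrsim s^2$ on $[0,\sqrt2]$.

Since $u_{ii}=0$, Lemma D.1 shows that the mean step is at least $N^{-\gamma-o(1)}$ for ReLU. By Cauchy–Schwarz, it is at least $N^{-2\gamma-o(1)}$ for softplus. Lemma A.2 transfers these bounds to pure hierarchies.

To normalize the feature, multiply all node and edge weights by $\theta=c/\log^2N$, which leaves the Laplacians unchanged. Add an isolated node of weight $1-\theta$ and feature zero. For small fixed $c$ we now have $\|X\|\le1$, and each step of the readout is multiplied by $\theta=N^{-o(1)}$.

Repeating a graph covers odd lengths. The node-level bounds follow because $\Omega$ is 1-Lipschitz. □

### D.2 From drift to the number of scales

It remains to prove the statements about $S$ in Theorem 4.1. Suppose $D(N)\le N^{-1/p+o(1)}$. Passing to their endpoints shows that the $n$ largest steps of any hierarchy sum to at most $n^{1-1/p+o(1)}$. If each is at least $\varepsilon$, then $n\le\varepsilon^{-p+o(1)}$. This completes (b).

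For (c), first let $p>1$ and fix $0<\eta<1$. The hierarchies above have total step length at least $N^{1-1/p-o(1)}$. Their $\lceil N^{1-\eta}\rceil$ largest steps contribute a vanishing fraction of this total. Some remaining step therefore has size at least $N^{-1/p-o(1)}$, and so do all of those largest steps. Hence $S(\varepsilon)\ge\varepsilon^{-p(1-\eta)+o(1)}$. Let $\eta\to0$.

For $p=1$, take two nodes of equal weight with features $\pm1$, and increase their edge weight from 0 to 1. The softplus readout is continuous and nonconstant in this weight. Suitable intermediate weights thus give at least $c/\varepsilon$ steps of size $2\varepsilon$. By Lemma A.2, a pure hierarchy has as many steps of size at least $\varepsilon$. □
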